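# A Short Proof of the Transmission Delay Bounds for Cache-Aided Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the network in which a server holding $N$ files broadcasts to $K_1$ relays, and each relay broadcasts to $K_2$ users of its own. Relays and users have caches of $M_1$ and $M_2$ files. Wang, Wu, Cao and Chen bounded its transmission delay by a centralized and a decentralized scheme. We derive both bounds from one short delivery lemma, treating non-integer centralized caching parameters by memory sharing. The server sends one XOR for each set of users. The new step is to let a relay that holds a bit stand in for a random set of its users, drawn so that all terms of an XOR have the same length. The proof also shows that, for any number of relays, $M_1=N/2$ suffices to reach the delay that the schemes have at $M_1=N$. When $N\ge K_1K_2$, our decentralized delivery is exactly optimal for the standard random placement, and both bounds, with the best splitting parameters, are within a factor 18 of the optimal delay.

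## I. Introduction

Caches filled before the demands are known can lower the load of a network once the demands arrive. Maddah-Ali and Niesen [2], [3] showed that on a broadcast link a single XOR can then serve many users, provided that each of them has cached all terms but its own. They gave a centralized placement, in which the caches are coordinated, and a decentralized one, in which each cache is filled at random.

Karamchandani *et al.* [4] added a layer of relays with caches and introduced hierarchical coded caching (HCC). Zhang *et al.* [5] lowered its server rate, and Pandey *et al.* [7] studied coded placement. Wang, Wu, Cao and Chen [1] let the two layers transmit concurrently. Their main results are two upper bounds on the resulting delay [1, Theorems 1 and 2].

The two bounds have separate proofs in [1]. The centralized proof distinguishes three timing cases. The decentralized proof sorts the subfiles into three classes, designs a code for each, measures how much of the second class is useless to a given relay, and schedules part of the third class into those gaps. Kong, Wu and Cheng [6] later obtained the two rates of the centralized scheme from a product of placement delivery arrays. We know of no other proof of the decentralized bound.

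This paper proves both bounds by the same argument. Its contributions are the following.

- We give each requested bit an *address*, which is a set of users, and XOR the bits with equal addresses. One lemma proves decodability and counts both rates. Each bound then needs only a choice of addresses. As in the construction of [1], centralized parameters that are not integers are reached by memory sharing (Remark 1).
- In the decentralized case, one family of server messages replaces the two in [1], and no gaps have to be measured or filled. The server rate is a single geometric sum. For $N\ge K_1K_2$, no delivery does better with this placement.
- The relay memory thresholds of [1] follow in a few lines, and $M_1=N/2$ is seen to suffice for every $K_1$. For $N\ge K_1K_2$ and optimized splitting parameters, we also prove approximate optimality directly. In [1] it is deduced from the case analysis of [4].

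Several ingredients are known. Sending one XOR per set of users is from [2], [3]. Partial cancellation at the relays and our centralized XORs are from [1], and our decodability conditions are of the same kind as those in [6, Definition 2]. Pipelining is the block-Markov method of [8], used for caching in [1], [7], [9]. The converse for a fixed placement follows [10], [11]. To our knowledge, the random addresses of Section VII and the exact rates they attain are new.

Sections II and III give the model and the earlier bounds, and Section IV explains the idea through examples. The results are stated in Section V. Sections VI and VII prove the two delay bounds, and Section VIII concludes. The appendices contain the optimality proofs, which the delay bounds do not use.

## II. Problem Definition

A server holds independent uniform files $W_1,\dots,W_N$ of $F$ bits each. It has a noiseless broadcast link to $K_1$ relays. Relay $i$ has a noiseless broadcast link to the group of users $\mathcal U_i=\{i\}\times[K_2]$, where $[K]=\{1,\dots,K\}$. We order the users $(i,j)$ lexicographically. A relay can store $M_1F$ bits and a user $M_2F$ bits, and we put
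$$p=M_1/N,\qquad q=M_2/N,\qquad p,q\in[0,1].$$

In the *placement phase* the caches are filled. All nodes know which bit positions each cache stores. In the *delivery phase* each user $u$ announces a demand $d_u\in[N]$. The server broadcasts a message, and each relay broadcasts a function of that message and its cache. User $u$ must recover $W_{d_u}$ from its relay's message and its own cache.

A rate pair $(R_1,R_2)$ is *achievable* if this can be done for all demands, with error probability vanishing as $F\to\infty$, using at most $R_1F+o(F)$ bits from the server and $R_2F+o(F)$ bits from each relay.

**Definition 1** ([1]). Let the delivery be divided into slots. A relay may send and receive in the same slot, and what it sends depends on its cache and on earlier slots. The duration of a slot is the length of its longest message divided by $F$. The *transmission delay* is the total duration, and $T^*=T^*(p,q)$ is its infimum over all schemes with vanishing error.

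## III. Preliminary: Coded Caching and the Known Delay Bounds

### A. Single-Layer Rates

Consider $K$ caches, each storing a fraction $q$ of every file. We think of a bit position $x$ as drawn uniformly from a file, so that probabilities are fractions of the file.

- *Centralized placement* [2]. Files are cut so that the set of caches holding $x$ is a uniform $t$-subset of $[K]$, where $t=Kq$. If $Kq$ is not an integer, one portion of each file uses $t=\lfloor Kq\rfloor$ and the rest uses $t=\lceil Kq\rceil$, with mean $Kq$.
- *Decentralized placement* [3]. Each cache independently stores $qF$ random bits of each file. As $F\to\infty$, the caches hold $x$ independently, each with probability $q$.

For either placement define
$$r(q,K)=\sum_{j=1}^{K}\Pr(\text{none of the caches }1,\dots,j\text{ holds }x).\tag{1}$$
We write $r_c$ and $r_d$ for the two cases. Thus
$$r_c\Big(\frac tK,K\Big)=\sum_{j=1}^K\frac{\binom{K-j}{t}}{\binom Kt}=\frac{K-t}{t+1},\qquad r_d(q,K)=\sum_{j=1}^K(1-q)^j,$$
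and $r_c(\cdot,K)$ is linear between consecutive points $t/K$. By [2], [3], a server broadcasting directly to $K$ users with these caches can meet any demands at rate $r(q,K)$. This is also the case $K_1=1$, $p=0$ of the schemes below.

### B. The Bounds of Wang, Wu, Cao and Chen

Put $a=1-p$ and $b=(1-q)^{K_2}$. The two concurrent schemes of [1] have delays
$$R_{s1,C}(p,q)=\big(r_c(p,K_1)+p\big)\,r_c(q,K_2),$$
$$R_{s1,D}(p,q)=R_{p1}+R_{p2}+\max\{R_{p3}-R_e,0\},$$
where
$$\begin{aligned}
R_{p1}&=\big(r_d(p,K_1)-K_1a^{K_1}\big)\,r_d(q,K_2), & R_{p2}&=a^{K_1}r_d(q,K_1K_2),\\
R_{p3}&=p\,r_d(q,K_2), & R_e&=a^{K_1}b\,r_d\big(q,(K_1-1)K_2\big).
\end{aligned}$$
For splitting parameters $\alpha,\beta\in[0,1]$, let
$$p'=\min\Big\{\frac p\alpha,1\Big\},\qquad q'=\min\Big\{\frac{\beta q}{\alpha},1\Big\},\qquad q''=\min\Big\{\frac{(1-\beta)q}{1-\alpha},1\Big\}.$$
Theorems 1 and 2 of [1] say that $T^*$ is at most each of
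$$T_{\mathrm{Pro},C}=\alpha R_{s1,C}(p',q')+(1-\alpha)\,r_c(q'',K_1K_2),\tag{2}$$
$$T_{\mathrm{Pro},D}=\alpha R_{s1,D}(p',q')+(1-\alpha)\,r_d(q'',K_1K_2),\tag{3}$$
and at most the lower convex envelope of (2) in the memory sizes. Terms of weight zero are omitted.

**Remark 1.** We have made explicit two conventions that the constructions of [1] require. Cache fractions above one are replaced by one. Also, $r_c$ means the lower convex envelope of its values at integer $t$. The expression $(K-t)/(t+1)$ need not be an achievable rate at other $t$: for $K=1$ and $q=1/2$ it gives $1/3$, although half a file must be sent. We make no claim for (2) with that expression used at non-integer $t$.

### C. Pipelining

The following standard fact removes all questions of scheduling.

**Lemma 1.** *$T^*$ is the infimum of $\max\{R_1,R_2\}$ over achievable pairs. It is convex and nonincreasing in $(p,q)$.*

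*Proof.* Cut each file into $n$ equal blocks and apply a scheme of rates $(R_1,R_2)$ to each block. In slot $\ell$, the server sends its message for block $\ell$ and the relays send theirs for block $\ell-1$. The delay is at most $(1+1/n)\max\{R_1,R_2\}$, and we let $n\to\infty$. Conversely, in a scheme of delay $T$ no node sends more than $TF$ bits.

Dividing the files and caches between two schemes averages their tuples $(p,q,R_1,R_2)$, which gives convexity. Extra memory can be left unused. ∎

## IV. Motivations and Examples

An unwanted term of an XOR does no harm to a user if either the user or its relay holds it. The following examples, both with decentralized placement, show how to use the two possibilities together.

**Example 1** (One user per relay). Let $K_2=1$. A relay and its user act as one cache, which misses a bit with probability $(1-p)(1-q)$. The server can run the single-layer scheme on these $K_1$ merged caches. Each relay cancels the terms it holds, and its user cancels the others. Bits held by no relay need no separate treatment.

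**Example 2** (Two users per relay). Let $K_2=2$ and $q=1/2$. Each of the four subsets of a group is the set of holders of a given bit with probability $1/4$. If the relay holds a bit wanted by another group, we may pretend that any subset of its users holds that bit, since the relay will cancel it.

Always choosing both users would give the full subset weight $(1-p)/4+p$ and each singleton weight $(1-p)/4$. Some XORs would then have terms of unequal length, and padding would waste rate. Instead, choose each nonempty subset with probability $1/3$. All three then have weight $(1-p)/4+p/3$, and the lengths agree.

The general rule is that a relay should stand in for the nonempty sets of its users *in the proportions in which those sets already occur*.

## V. Main Results

**Theorem 1** (Centralized bound). *Let $p,q\in[0,1]$, with $r_c$ interpolated as in Section III-A. The pair*
$$R_1=r_c(p,K_1)\,r_c(q,K_2),\qquad R_2=r_c(q,K_2)$$
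*is achievable, and $T_C(p,q):=\max\{R_1,R_2\}\le R_{s1,C}(p,q)$. For all $\alpha,\beta\in[0,1]$,*
$$T^*\le\alpha T_C(p',q')+(1-\alpha)\,r_c(q'',K_1K_2)\le T_{\mathrm{Pro},C}.$$
*The lower convex envelope of these bounds in $(p,q)$ also bounds $T^*$.*

*Proof.* The addresses are rectangles in $[K_1]\times[K_2]$. See Section VI. ∎

The rate pair in Theorem 1 also appears in [6, Theorem 3].

**Theorem 2** (Decentralized bound). *Let $p,q\in[0,1]$. With decentralized placement at all relays and users, the pair*
$$R_1=r_d(q,K_2)\sum_{i=1}^{K_1}a^ib^{i-1},\qquad R_2=r_d(q,K_2)\tag{4}$$
*is achievable, and $T_D(p,q):=\max\{R_1,R_2\}\le R_{s1,D}(p,q)$. For all $\alpha,\beta\in[0,1]$,*
$$T^*\le\alpha T_D(p',q')+(1-\alpha)\,r_d(q'',K_1K_2)\le T_{\mathrm{Pro},D}.$$

*Proof.* The addresses follow the rule of Example 2. See Section VII. ∎

The proof shows that $T_D=R_{s1,D}$ for $K_1\le2$, and that $T_D<R_{s1,D}$ for $K_1\ge3$ and $0<p,q<1$. For instance, $K_1=3$, $K_2=2$, $p=1/4$, $q=1/2$ gives $T_D=3/4$ and $R_{s1,D}=219/256$.

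The next result contains [1, Theorem 3], whose thresholds are $p=(K_1-1)/K_1$ in the centralized case and $p=0.382$ in the decentralized case with two relays.

**Theorem 3** (Relay memory thresholds). *$T_C$ equals its value $r_c(q,K_2)$ at $p=1$ whenever $p\ge\lfloor K_1/2\rfloor/K_1$. Likewise, $T_D=r_d(q,K_2)$ whenever $p\ge1/2$, and for $K_1=2$ whenever $p\ge(3-\sqrt5)/2=0.3819\ldots$*

*Proof.* It suffices that $R_1\le R_2$. The function $r_c(\cdot,K_1)$ is decreasing, and $(K_1-t)/(t+1)\le1$ at $t=\lfloor K_1/2\rfloor$. The sum in (4) is at most $a+\dots+a^{K_1}$. This is at most one if $a\le1/2$, or if $K_1=2$ and $a\le(\sqrt5-1)/2$. ∎

**Theorem 4** (Lower bound for the decentralized placement). *Let $N\ge K_1K_2$ and let all relays and users use the decentralized placement. Then no delivery achieves a smaller $R_1$ or a smaller $R_2$ than (4). Hence $T_D$ is the least delay possible with this placement.*

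*Proof.* See Appendix A. ∎

The last result compares the bounds with $T^*$, which allows any placement. For $r=r_c$ or $r=r_d$, let $T_{\mathrm{Pro}}$ be (2) or (3) accordingly, and let
$$T_{\mathrm{Hcc}}=\alpha\big(K_2\,r(p',K_1)+r(q',K_2)\big)+(1-\alpha)\,r(q'',K_1K_2)$$
be the delay of the modified HCC scheme of [1].

**Theorem 5** (Approximate optimality). *In both cases $T_{\mathrm{Pro}}\le T_{\mathrm{Hcc}}$ for all $\alpha,\beta$. If $N\ge K_1K_2$, then $T_{\mathrm{Hcc}}\le18\,T^*$ for at least one of the choices $\alpha=\beta=0$ and $\alpha=\beta=1$.*

*Proof.* See Appendix B. ∎

The condition $N\ge K_1K_2$ is the standing assumption of [4], on which the constant gap in [1] rests. It cannot simply be dropped: with one file and no caches, $T^*=1$ while $T_{\mathrm{Pro}}=K_1K_2$.

## VI. Proof of Theorem 1

We first prove the lemma used for both bounds, and then apply it to the centralized placement.

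### A. Delivery by Addresses

Suppose that all caches store plain bits, and that the users within each group carry one of the placements of Section III-A. Put $\rho=r(q,K_2)$ and fix the demands.

A *request* is a pair $(u,x)$, where $x$ is a bit of $W_{d_u}$ that user $u$ does not hold. For $u\in\mathcal U_i$, an *address* of this request is a set of users $A=A_1\cup\dots\cup A_{K_1}$, with $A_k\subseteq\mathcal U_k$, such that:

- **(A1)** $A_i$ consists of $u$ and the users of $\mathcal U_i$ that hold $x$;
- **(A2)** for each $k\ne i$, either relay $k$ holds $x$ or every user in $A_k$ does.

Give each request an address, and sort the bits requested by $u\in\mathcal U_i$ into strings:

- $V_{u,A}$ lists those with address $A$ that relay $i$ lacks;
- $L_{u,B}$ lists those with $A_i=B$ that relay $i$ holds.

The addresses are *balanced* if, up to $o(F)$, the length $|V_{u,A}|$ is the same for all $u\in A$, and $|L_{u,B}|$ is the same for all $u\in B$.

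**Lemma 2.** *Suppose that for all demands the addresses are balanced. Suppose also that for a request by any user of $\mathcal U_i$, conditionally on which users of $\mathcal U_i$ hold $x$, the event*
$$E_i=\{\text{relay }i\text{ lacks }x,\text{ and }A_k=\emptyset\text{ for all }k<i\}$$
*has a probability $e_i$ that depends only on $i$. Then the pair*
$$R_1=\rho\,(e_1+\dots+e_{K_1}),\qquad R_2=\rho$$
*is achievable.*

*Proof.* For each nonempty set $A$ of users, the server sends
$$X_A=\bigoplus_{u\in A}V_{u,A}.$$
Relay $i$ forwards each $X_A$ with $A_i\ne\emptyset$, after cancelling from it all the bits that the relay holds. It also sends $\bigoplus_{u\in B}L_{u,B}$ from its cache, for each nonempty $B\subseteq\mathcal U_i$. By balance, padding the terms to equal length costs $o(F)$ bits.

*Decoding.* Let $u\in A$. By (A1) and (A2), every bit of $V_{v,A}$ with $v\ne u$ is held by $u$ or by its relay. That relay holds no bit of $V_{u,A}$, so $u$ recovers $V_{u,A}$. It recovers $L_{u,B}$ in the same way, by (A1).

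*Counting.* Since the terms of an XOR have equal length, we may count only one term of each. For relay $i$, count the term of the first user in $A_i$, or in $B$. By (A1), user $(i,j)$ requests $x$ and is first in $A_i$ exactly when none of $(i,1),\dots,(i,j)$ holds $x$. Summing over $j$ gives $R_2=\rho$ by (1).

For the server, count the term of the first user in $A$. This selects, among the requests just counted for relay $i$, those for which $E_i$ occurs. They contribute $\rho e_i$. ∎

### B. Centralized Scheme

Cut each file by the centralized placement for $(p,K_1)$, and cut each part again by the one for $(q,K_2)$. A bit $x$ then has independent labels $Q\subseteq[K_1]$ and $S\subseteq[K_2]$. Relay $i$ stores $x$ if $i\in Q$, and user $(i,j)$ stores it if $j\in S$.

Give the request of $u=(i,j)$ for $x$ the address
$$A=(Q\cup\{i\})\times(S\cup\{j\}).$$
Condition (A1) is immediate. Condition (A2) holds because, for $k\neq i$, the set $A_k$ is empty unless $k\in Q$.

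The string $V_{u,A}$ is empty unless $A$ is a rectangle $I\times J$. In that case it lists the bits labelled $(I\setminus\{i\},J\setminus\{j\})$, so its length depends only on $|I|$ and $|J|$. Similarly $|L_{u,B}|$ depends only on $|B|$. The addresses are therefore balanced.

The event $E_i$ says that none of the relays $1,\dots,i$ holds $x$. It is independent of $S$, and $\sum_ie_i=r_c(p,K_1)$ by (1). Lemma 2 gives the rate pair of Theorem 1.

The first term of (1) shows that $r_c(p,K_1)\ge1-p$. Hence $\max\{r_c(p,K_1),1\}\le r_c(p,K_1)+p$, and so $T_C\le R_{s1,C}$.

### C. Hybrid Centralized Scheme

If the server runs the single-layer scheme for all $K_1K_2$ users and the relays forward everything, Lemma 1 gives $T^*(0,q'')\le r(q'',K_1K_2)$. Since $\alpha p'\le p$ and $\alpha q'+(1-\alpha)q''\le q$, monotonicity and convexity give
$$T^*(p,q)\le\alpha\,T^*(p',q')+(1-\alpha)\,r(q'',K_1K_2)\tag{5}$$
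for both $r=r_c$ and $r=r_d$. Now insert $T^*\le T_C\le R_{s1,C}$ at $(p',q')$. The statement about the envelope follows from the convexity of $T^*$. This proves Theorem 1. ∎

## VII. Proof of Theorem 2

### A. Decentralized Scheme

Assume $q<1$, since otherwise nothing needs to be sent. Put $\rho=r_d(q,K_2)$, and let $H_k$ be the set of users of $\mathcal U_k$ that hold $x$. For a nonempty subset $B$ of a group, define
$$\lambda(B)=\frac{q^{|B|-1}(1-q)^{K_2-|B|+1}}{\rho},\qquad\text{with }0^0=1.$$
By the binomial theorem these weights sum to one. Since $q\rho=(1-q)(1-b)$, for $u\in B\subseteq\mathcal U_k$ we have
$$\Pr(H_k=B\setminus\{u\})=\rho\,\lambda(B),\qquad\Pr(H_k=B)=(1-b)\,\lambda(B).\tag{6}$$

For a request $(u,x)$ with $u\in\mathcal U_i$, put $A_i=H_i\cup\{u\}$, and for $k\ne i$ put
$$A_k=\begin{cases}H_k,&\text{if relay }k\text{ lacks }x,\\ \text{an independent draw from }\lambda,&\text{if relay }k\text{ holds }x.\end{cases}$$
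Conditions (A1) and (A2) hold by construction. The draws do not depend on the file contents, and like the placement they are fixed in advance and known to all nodes. The numbers of strings and of demand vectors do not grow with $F$. By the law of large numbers, with probability tending to one, every string therefore has length within $o(F)$ of its mean.

The sets $A_k$ with $k\ne i$ are independent of one another, of $H_i$, and of the cache of relay $i$. By (6), for $B\ne\emptyset$,
$$\Pr(A_k=\emptyset)=ab,\qquad\Pr(A_k=B)=\big(a(1-b)+p\big)\lambda(B)=(1-ab)\,\lambda(B).$$
The user's own group contributes the factor $a\rho\,\lambda(A_i)$ to $|V_{u,A}|/F$, again by (6). So if $A$ meets $m$ groups, then up to $o(1)$,
$$\frac{|V_{u,A}|}{F}=a\rho\,(1-ab)^{m-1}(ab)^{K_1-m}\prod_{k:\,A_k\ne\emptyset}\lambda(A_k),\qquad\frac{|L_{u,B}|}{F}=p\rho\,\lambda(B).$$
Neither expression depends on $u$, so the addresses are balanced. Moreover $e_i=a(ab)^{i-1}$, and Lemma 2 gives (4).

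### B. Hybrid Decentralized Scheme

It remains to compare (4) with $R_{s1,D}$. Since $r_d(q,mK_2)=\rho\,(1+b+\dots+b^{m-1})$, the quantities of Section III-B satisfy
$$R_{p1}=\rho\sum_{i=1}^{K_1}(a^i-a^{K_1}),\qquad R_{p2}=\rho\,a^{K_1}\sum_{i=1}^{K_1}b^{i-1},\qquad R_{p2}-R_e=\rho\,a^{K_1},\qquad R_{p3}=\rho\,(1-a).$$
By definition, $R_{s1,D}$ is the larger of the two numbers
$$\begin{aligned}
R_{p1}+R_{p2}&=R_1+\rho\sum_{i=2}^{K_1}(a^i-a^{K_1})(1-b^{i-1}),\\
R_{p1}+R_{p2}+R_{p3}-R_e&=R_2+\rho\sum_{i=2}^{K_1}(a^i-a^{K_1}).
\end{aligned}$$
Both sums are nonnegative, so $T^*\le T_D\le R_{s1,D}$. They vanish for $K_1\le2$, and they are positive for $K_1\ge3$ and $0<p,q<1$. Inequality (5) with $r=r_d$ completes the proof of Theorem 2. ∎

## VIII. Conclusions

The centralized and decentralized delay bounds of [1] follow from one rule: XOR the requested bits that share an address, and pipeline the two layers. Rectangular addresses give the first bound. Letting a relay stand in for a random set of its users gives the second, with rates that are optimal for the decentralized placement when $N\ge K_1K_2$. In that range we determine the delay over all placements only up to a factor 18.

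## Appendix A: Proof of Theorem 4

We use the sequential decoding argument of [10], [11]. Let the demands be distinct. For $u=(i,j)$, let $D_u$ be the set of bits of $W_{d_u}$ held by none of the relays $1,\dots,i$ and by no user $v\le u$. These sets are disjoint, and with probability tending to one,
$$|D_u|=a^ib^{i-1}(1-q)^jF+o(F).$$

Give an observer the server's message and all bits of the library outside $\bigcup_uD_u$. The caches of $u$ and of its relay contain no bit of any $D_v$ with $v\ge u$. So once the observer knows $D_v$ for all $v<u$, it knows both caches. It can then simulate the relay and the user, and obtain $D_u$.

By induction the observer recovers every $D_u$. Fano's inequality gives
$$R_1\ge\sum_{i=1}^{K_1}\sum_{j=1}^{K_2}a^ib^{i-1}(1-q)^j,$$
which is the value in (4). Now apply the same argument to the message of relay 1 and the users of $\mathcal U_1$, leaving the relays out of the definition of $D_u$. It gives $R_2\ge\sum_{j=1}^{K_2}(1-q)^j$. The claim about delay follows as in Lemma 1. ∎

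## Appendix B: Proof of Theorem 5

*Comparison with HCC.* Since $R_{p2}\le K_1a^{K_1}r_d(q,K_2)$, both $R_{s1,C}$ and $R_{s1,D}$ are at most
$$\big(r(p,K_1)+p\big)\,r(q,K_2)\le K_2\,r(p,K_1)+r(q,K_2),$$
with the corresponding $r$. Applying this at $(p',q')$ gives $T_{\mathrm{Pro}}\le T_{\mathrm{Hcc}}$.

*Upper bound.* In the decentralized placement, given that $t$ caches hold a bit, they form a uniform $t$-subset. So (1) and the convexity of $r_c$ give $r_d(q,K)=\mathbb E\,r_c(t/K,K)\ge r_c(q,K)$. Hence $r(q,K)\le\min\{K,(1-q)/q\}$ in both cases.

With $1/0=\infty$, put
$$\Theta=\min\{K_1K_2,\ K_2/p,\ 1/q\}.$$
At $\alpha=\beta=0$ we have $T_{\mathrm{Hcc}}=r(q,K_1K_2)$. At $\alpha=\beta=1$ we have $T_{\mathrm{Hcc}}\le K_2(1-p)/p+K_2=K_2/p$. The smaller of the two values, $T_0$, therefore satisfies
$$T_0\le\min\{\Theta,\ (1-q)/q\}.\tag{7}$$

*Lower bound.* We use cut-set bounds of the type in [2], [4]. Let
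$$m\in\{1,2,\dots,K_2\}\cup\{2K_2,3K_2,\dots,K_1K_2\}.\tag{8}$$
If $m\le K_2$, take the caches of $m$ users in one group and observe their relay's messages. Otherwise, take the caches of $m/K_2$ relays and of their $m$ users, and observe the server's messages.

Since $m\le N$, these users can request the whole library in $\lceil N/m\rceil\le2N/m$ demand vectors. The chosen caches and the observed messages then determine all files. Fano's inequality gives $(2N/m)T^*+(m/K_2)M_1+mM_2\ge N$, so
$$T^*\ge\frac m2\Big(1-\frac{mp}{K_2}-mq\Big)\ge\frac m2\Big(1-\frac{2m}{\Theta}\Big).\tag{9}$$

Suppose $\Theta\ge3$. The values in (8) run from $1$ to $K_1K_2\ge\Theta$, and consecutive values have ratio at most two. One of them therefore lies in $[\Theta/6,\Theta/3]$. The right side of (9) is concave in $m$ and equals $\Theta/18$ at both ends of this interval. Hence $T_0\le\Theta\le18\,T^*$.

Suppose $\Theta<3$. A single user requesting the $N$ files in turn gives $NT^*+M_2\ge N$, that is, $T^*\ge1-q$. By (7), $T_0\le\min\{3,(1-q)/q\}\le4(1-q)\le4\,T^*$. ∎
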